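\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Symmetric State-Dependent Averaging of Independent Data over Random Networks Takes $m^{\Theta(1/\log\log m)}$ Steps in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long $m$ agents need to solve a distributed problem when the links of their network are random and the weights depend on the states. The underlying graph is connected and has bounded degree. The weights are doubly stochastic and lazy, with conditional means bounded below on every link. The agents hold independent bounded data with a common mean. For averaging with symmetric weights, we prove that the worst-case time until all agents reach a small fixed accuracy is $m^{\Theta(1/\log\log m)}$. The upper bound holds on every such graph and for every form of state dependence. The lower bound is attained on trees by a fixed smooth weight function and independent link failures with time-varying probabilities. Removing either the state dependence or the failures from this example reduces the time to $O(\log^2 m)$. Without symmetry, the time can be of order $m$ on a planar torus. In contrast, for independent smooth strongly convex costs whose gradients are centered and bounded at a common point, a known gradient algorithm reaches any fixed accuracy at all agents in $O(\log^3 m)$ steps, with or without symmetry.
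\end{abstract}

\section{Introduction}

In many multi-agent systems, the strength of a link is set by the states at its two ends. This is so in flocks \cite{CS}, in social networks, and among mobile robots, and in each case links may also fail at random. Distributed optimization with state-dependent communication has been studied in \cite{LOF,VVMT}. Alaviani and Kelkar \cite{AK} combined state-dependent weights with random switching. They observed that double stochasticity makes the resulting operator quasi-nonexpansive, applied the algorithm of \cite{AE} to it, and left the rate of convergence open \cite[Remark 5]{AK}.

Bounds that come from a one-step contraction are insensitive to state dependence. For averaging, they give a time of order $m^2$ \cite{NOOT}, which matches the lower bound on the line \cite{OT}. The contraction factors in \cite{VVMT} also depend polynomially on $m$. Such bounds protect against the worst initial data, and they say little about a large network before it has mixed.

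Typical data behave much better. Elboim, Peres and Peretz \cite{EPP} proved that random edge averaging of bounded i.i.d.\ data reaches approximate consensus in time $O(\log^2m)$ on every connected graph, and that this is sharp. See \cite{Zuo} for unbounded data, and \cite{VHJ,TKS} for related refinements of spectral-gap bounds in decentralized learning. These results use weights that are independent of the data, so that each state is an average of independent terms. State-dependent weights break this argument, because they can sort the data instead of mixing them. To our knowledge, it has been unknown whether any advantage of independent data survives on general graphs.

This paper answers that question. The table gives the number of steps needed for a small fixed accuracy at all agents, under the assumptions of Section 3.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Iteration & Weights & Steps & Result\\
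\midrule
averaging & independent over time and of the data & $O(\log^2m)$ & Prop.~\ref{p:alone}(i)\\
averaging & symmetric, Lipschitz in $x_i-x_j$, no switching & $O(\log^2m)$ & Prop.~\ref{p:alone}(ii)\\
averaging & symmetric, state-dependent, random & $m^{\Theta(1/\log\log m)}$ & Cor.~\ref{c:main}\\
averaging & doubly stochastic, state-dependent, random & $\Omega(m)$ & Prop.~\ref{p:dir}\\
gradient & doubly stochastic, state-dependent, random & $O(\log^3m)$ & Thm.~\ref{t:opt}\\
\bottomrule
\end{tabular}
\end{center}

The third and fourth rows are worst cases over the networks of the class. The third row is the main result. It says that symmetric state-dependent averaging is faster than every power of $m$, yet can be slower than every power of $\log m$. The first two rows show that, for smooth weight functions, the slowdown is an effect of the combination considered in \cite{AK}. The last row gives a rate for the algorithm of \cite{AE,AK}, and shows that its gradient steps remove the slowdown.

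Several ideas come from elsewhere. The upper bound uses a logarithmic estimate in the manner of Moser \cite{Moser} and Donsker and Varadhan \cite{DV}. Regularity theory for time-dependent weights, as in \cite{HK,ACS}, relies on volume doubling and Poincar\'e-type inequalities, which are not assumed here. The lower bound uses the dual birth--death chain of Diaconis and Fill \cite{DF}, and it steers this chain by changing its speed, as is done for controlled walks in \cite{GPZ}. The first row is the discrete-time counterpart of the bound in \cite{EPP} and follows from Nash's method \cite{Nash}. The fourth row adapts the idea of Depauw's unmixing flow \cite{Dep}.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $r^\pm=\max(\pm r,0)$, and $\log$ is the natural logarithm. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive constants that may change from line to line and never depend on $m$ or on the graph. We write $A\asymp B$ for $cB\le A\le CB$.

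\section{Preliminaries}

Let $\mathcal G=(\cV,\cE)$ be a connected undirected graph with $m\ge2$ vertices. For $y\in\mathbb R^m$, put
$$Q(y)=\sum_{\{i,j\}\in\cE}(y_i-y_j)^2 .$$
In Lemmas \ref{l:diss} and \ref{l:log}, $W$ is a doubly stochastic matrix whose off-diagonal entries vanish outside $\cE$, and $P=(1-\eta)I+\eta W$ with $\eta\in(0,1)$. Lemmas \ref{l:diss}--\ref{l:block} are proved in Appendix A.

\begin{lemma}\label{l:diss}
$\|Py\|^2\le\|y\|^2-\eta(1-\eta)\sum_{i,j}W_{ij}(y_i-y_j)^2$.
\end{lemma}

\begin{lemma}\label{l:log}
Let $W$ be symmetric. Let $y,v\ge0$, with $v_i>0$ whenever $y_i>0$. Then
$$\sum_{i:\,y_i>0}y_i^2\log\frac{v_i}{(Pv)_i}\le\frac{4\eta}{1-\eta}\,Q(y).$$
\end{lemma}

\begin{lemma}\label{l:block}
Let $\mathcal G$ have degrees at most $\Delta$, and let $\ell\in\mathbb N$. Then $\cV$ can be partitioned into connected blocks of size at most $2\Delta\ell$, such that either every block has size at least $\ell$ or there is only one block. Fix a spanning tree of each block and orient its edges. For a tree edge $(i,j)$, let $S_{ij}$ be the part of the block on the side of $i$. For vectors $b_i,g_i\in\mathbb R^n$, let $\bar b_i$ be the mean of $b$ over the block of $i$. Then
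\begin{equation}\label{block}
\sum_i\langle g_i,b_i\rangle=\sum_i\langle g_i,\bar b_i\rangle+\sum_{(i,j)}\langle g_i-g_j,F_{ij}\rangle,\qquad F_{ij}=\sum_{k\in S_{ij}}(b_k-\bar b_k).
\end{equation}
\end{lemma}

\begin{lemma}\label{l:conc}
Let $X_1,\dots,X_k$ be independent, and let $r>0$.

(i) \cite{Pin} If $X_i\in\mathbb R^n$, $\E X_i=0$ and $\|X_i\|\le R_i$, then $\Pr(\|\sum X_i\|\ge r)\le2\exp(-r^2/(2\sum R_i^2))$.

(ii) \cite{McD} If changing $X_i$ alters $Z=Z(X_1,\dots,X_k)$ by at most $R_i$, then $\Pr(Z\ge\E Z+r)\le\exp(-2r^2/\sum R_i^2)$.
\end{lemma}

\section{Problem Formulation}

Agent $i\in\cV$ has a cost $f_i:\mathbb R^n\to\mathbb R$ and a state $x_{i,t}$. The agents seek the minimizer $s^*$ of $\sum_if_i(s)$. The history is described by a filtration $(\cF_t)$, and the costs and initial states are $\cF_0$-measurable. The weight matrix $W_t$ used at time $t$ is $\cF_{t+1}$-measurable.

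\begin{assumption}\label{a:net}
Each $W_t$ is doubly stochastic, and its off-diagonal entries vanish outside $\cE$. There is $a\in(0,1]$ such that
$$\E[W_{ij,t}+W_{ji,t}\mid\cF_t]\ge2a\qquad\text{for all }\{i,j\}\in\cE,\ t\ge0.$$
\end{assumption}

Assumption \ref{a:net} forces all degrees to be at most $1/a$. It covers the weights $\mathcal W_{ij}(\omega_t^*,x_{i,t},x_{j,t})$ of \cite{AK} whenever, given the past, each link works with probability bounded below and then has weight bounded below. The weights and the failure probabilities may depend on the whole history. The assumption replaces the recurrence condition of \cite{AK}, under which no rate is possible. The convergence theorems of \cite{AK} are not used below.

\begin{assumption}\label{a:sym}
Each $W_t$ is symmetric.
\end{assumption}

Fix $\eta\in(0,1)$ and put $P_t=(1-\eta)I+\eta W_t$. The algorithm of \cite{AE,AK} is
\begin{equation}\label{alg}
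x_{i,t+1}=\alpha_t\big(x_{i,t}-\beta\nabla f_i(x_{i,t})\big)+(1-\alpha_t)\sum_jP_{ij,t}\,x_{j,t},\qquad\alpha_t\in[0,1].
\end{equation}
The basic case is $n=1$ and $f_i(s)=\frac12(s-d_i)^2$, for which $s^*=\bar d:=\frac1m\sum_id_i$. It can be solved by social interaction alone, that is, with $\alpha_t=0$:
\begin{equation}\label{avg}
x_{t+1}=P_tx_t,\qquad x_0=d.
\end{equation}

\begin{assumption}\label{a:data}
The data $d_i\in[0,1]$ are independent and have a common mean $\mu$.
\end{assumption}

For (\ref{avg}), define the error and the convergence time by
$$\err_t=\E\max_i|x_{i,t}-\bar d|,\qquad\tau_\eps=\min\{t:\err_t\le\eps\}.$$
The error is nonincreasing in $t$, because each $P_t$ is stochastic.

\medskip\noindent\textbf{Problem 1:} \textit{For given $a$ and $\eta$, find the order of $\tau^*_\eps(m)$, the supremum of $\tau_\eps$ over all systems with at most $m$ agents that satisfy Assumptions \ref{a:net}--\ref{a:data}.}

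\section{Algorithms and Their Convergence Times}

\subsection{Upper Bound for Symmetric Interactions}

\begin{theorem}\label{t:up}
Consider (\ref{avg}) with Assumptions \ref{a:net}--\ref{a:data}. There are $c_0,q_0,C>0$, depending only on $a$ and $\eta$, such that
\begin{equation}\label{mom}
\frac1m\sum_i\E|x_{i,t}-\bar d|^q\le3^q\,t^{-c_0\log q}\qquad\text{for all }q\ge q_0,\ t\ge1.
\end{equation}
Consequently,
\begin{equation}\label{up}
\err_t\le3\,t^{-\exp(-C\log m/\log t)}\qquad\text{for }2\le t\le m.
\end{equation}
\end{theorem}

\noindent\textit{Proof.} We consider the first time at which the moment bound would fail, and reach a contradiction in four steps (see Appendix B).

\textit{Step 1:} At that time, a high power of the error varies slowly along the edges.

\textit{Step 2:} This power is correlated with the error at a much earlier time.

\textit{Step 3:} It is therefore correlated with the data.

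\textit{Step 4:} Independent data are not correlated with any slowly varying vector. \qed

\begin{remark}
By (\ref{mom}) with $q=q_0$, the mean square error per agent is at most $9t^{-c}$, whatever the size of the network. The factor $\log q$ in (\ref{mom}) is what matters for the worst agent. With an exponent independent of $q$, one would only get a time polynomial in $m$.
\end{remark}

\subsection{A Matching Lower Bound}

For a link of a rooted tree, let $r$ denote the state of the child minus the state of the parent. Each link has the same weight in both directions, and the diagonal of $W_t$ makes the row sums equal to one.

\begin{theorem}\label{t:low}
Fix $\eta\in(0,1)$, $\sigma\in(0,\frac12]$, and a nondecreasing $\psi:[-1,1]\to(0,\frac13]$ with $\psi(-1)<\psi(1)$. Let the $d_i$ be independent and uniform on $\{0,1\}$. There are $c,T_0>0$ with the following property. Whenever $T_0\le T\le m^c$, there is a rooted tree with at most $m$ vertices and degrees at most $3$ on which
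\begin{equation}\label{low}
\err_T\ge c\,T^{-\exp(-c\log m/\log T)}
\end{equation}
in each of the following two cases.

(a) A working link has weight $\psi(r)$. Links work independently of each other, over time, and of the data. Their probabilities of working follow a suitable deterministic schedule with values $\frac12(1\pm\sigma)$.

(b) All links always work. The weight is $\frac16(1+\sigma)$ if $r>0$, and $\frac16(1-\sigma)$ otherwise.
\end{theorem}

\noindent\textit{Proof.} See Appendix C. \qed

\medskip
In the construction, the first step turns the fluctuations of the data into a bias near the leaves. The bias then travels toward the root along ever longer paths. Small changes in the speed of the links keep it from dispersing.

\begin{corollary}\label{c:main}
Let $0<a\le1/24$ and $\eta\in(0,1)$. There are $c,C,\eps_0>0$ such that, for every $\eps\in(0,\eps_0)$ and all sufficiently large $m$,
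$$m^{c/\log\log m}\le\tau_\eps^*(m)\le m^{C/\log\log m}.$$
\end{corollary}

\noindent\textit{Proof.} The proof of (\ref{up}) only uses that there are at most $m$ agents. With $C$ as in (\ref{up}) and $t=\lceil m^{2C/\log\log m}\rceil$, we get $\err_t\le3\exp(-\log t/\sqrt{\log m})\to0$. For the lower bound, use Theorem \ref{t:low}(a) with $\sigma=\frac12$ and $\psi(r)=\frac14+\frac r{12}$. Assumption \ref{a:net} then holds with $a=1/24$. With $c$ as in (\ref{low}) and $T=\lfloor m^{c/\log\log m}\rfloor$, we get $\err_T\ge cT^{-1/\log m}\ge c/e$. \qed

\begin{remark}\label{r:cont}
In case (b), only finitely many states can occur up to time $T$. The jump of the weight can therefore be replaced by a steep continuous ramp, depending on the tree and on $T$, without changing any trajectory up to time $T$. So (\ref{low}) also holds for continuous time-invariant weights and no switching.
\end{remark}

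\subsection{Roles of Switching, State Dependence, and Symmetry}

\begin{proposition}\label{p:alone}
Consider (\ref{avg}) with Assumptions \ref{a:net} and \ref{a:data}, and let $\eps\in(0,\frac12]$.

(i) If the $W_t$ are mutually independent and independent of the data, then $\tau_\eps\le C\eps^{-4}\log^2(m/\eps)$, where $C$ depends on $a$ and $\eta$.

(ii) Suppose that $W_{ij,t}=W_{ji,t}=\psi_{ij}(x_{i,t}-x_{j,t})$ on every edge. Suppose that the functions $\psi_{ij}:[-1,1]\to[a,1]$ are $K_0$-Lipschitz, with $\sum_j\sup\psi_{ij}\le1$ for every $i$. Then $\tau_\eps\le C_\eps\log^2m$, where $C_\eps$ depends on $\eps,a,\eta,K_0$.
\end{proposition}

\noindent\textit{Proof.} See Appendix D. \qed

\medskip
For Lipschitz $\psi$, both the state dependence and the link failures in Theorem \ref{t:low}(a) are thus needed. By Remark \ref{r:cont}, the Lipschitz condition in (ii) cannot be replaced by mere continuity. The next result shows that Theorem \ref{t:up} needs symmetry.

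\begin{proposition}\label{p:dir}
For every $\eta\in(0,1)$, there are $c>0$ and arbitrarily large $N$ with the following property. On the torus $\mathbb Z_N^2$, with independent $d_i$ uniform on $\{0,1\}$, there are weights satisfying Assumption \ref{a:net} with $a=1/10$ such that $\err_t\ge c$ for all $t\le cm$, where $m=N^2$. These weights depend on the states only at $t=0$.
\end{proposition}

\noindent\textit{Proof.} See Appendix E. \qed

\subsection{Distributed Optimization}

We return to (\ref{alg}), in any dimension $n$ and without Assumption \ref{a:sym}.

\begin{assumption}\label{a:cost}
The costs $f_i$ are independent and $\rho$-strongly convex, with $K$-Lipschitz gradients. There are a deterministic point $s^\circ$ and a constant $R$ such that $\E\nabla f_i(s^\circ)=0$, $\|\nabla f_i(s^\circ)\|\le R$ and $\|x_{i,0}-s^\circ\|\le R$ for all $i$.
\end{assumption}

For i.i.d.\ costs, $s^\circ$ is the minimizer of the expected cost.

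\begin{theorem}\label{t:opt}
Consider (\ref{alg}) with Assumptions \ref{a:net} and \ref{a:cost}, and let $\beta\in(0,2/K)$. There are $c,C>0$, depending only on $a,\eta,\rho,K,\beta,R$, with the following property. Let $\eps,\delta\in(0,\frac12]$ and $\Lambda=\log(m/\delta)$. Suppose that
$$\alpha_k\le\frac{c\,\eps^4}{\Lambda^3}\quad(t_1\le k<t),\qquad\beta\rho\sum_{k=t_1}^{t-1}\alpha_k\ge\log\frac C\eps .$$
Then $\Pr(\max_i\|x_{i,t}-s^*\|>\eps)\le\delta$.
\end{theorem}

\noindent\textit{Proof.} See Appendix F. \qed

\medskip
A tuned constant step size therefore needs $O(\eps^{-4}\Lambda^3\log(1/\eps))$ steps. The choice $\alpha_t=1/(1+t)$ needs no knowledge of $m$ or $\eps$, and it needs $O(\eps^{-4-1/(\beta\rho)}\Lambda^3)$ steps.

\section{Examples}

\begin{example}[Automated warehouse]
Take the robots of \cite[Example 1]{AK}, now with $m$ arbitrary. They form a line, the costs are $\frac12\|s-d_i\|^2$, and a working link has the Cucker--Smale weight $0.25/(1+\|x_i-x_j\|^2)$. Let the loads $d_i$ be i.i.d.\ in a disc of diameter $R$, and let $x_{i,0}=d_i$. Suppose that each link works with probability at least $\frac12$ given the past. With $\beta=1$ and $\alpha_t=1/(1+t)$, the states stay in the disc, so Assumption \ref{a:net} holds with $a=1/(8(1+R^2))$. By Theorem \ref{t:opt}, all robots are within $\eps$ of the optimal place after $O(\eps^{-5}\log^3(m/\delta))$ steps, with probability at least $1-\delta$. For comparison, the relaxation time of the line is of order $m^2$.
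\end{example}

\begin{example}[Formation]
On a rooted tree of degree at most $3$, let a vehicle $i$ at depth $k$ have position $k-x_i$, where the offsets $x_i$ are to be equalized. A child and its parent are at distance $1-r$. Their Cucker--Smale weight is $\psi(r)=0.25/(1+(1-r)^2)$, which is smooth and increasing on $[-1,1]$. Let the initial offsets be independent and uniform on $\{0,1\}$, and fix a small accuracy. With reliable links, (\ref{avg}) needs $O(\log^2m)$ steps. If the links work with probabilities $0.49$ and $0.51$, there are a tree and a schedule for which it needs $m^{c/\log\log m}$ steps. On that same network, (\ref{alg}) with $\beta=1$ and $\alpha_t=1/(1+t)$ needs $O(\log^3m)$ steps.
\end{example}

\section{Conclusions and Future Work}

Under Assumptions \ref{a:net}--\ref{a:data}, the worst-case time of state-dependent averaging over random networks is $m^{\Theta(1/\log\log m)}$. Without symmetry it can be linear in $m$, while the gradient algorithm (\ref{alg}) with independent costs stays polylogarithmic. The results are asymptotic, and the constants in the proofs are far from optimal. Three questions remain open. The first is the constant in the exponent. The second is whether a fixed smooth weight depending only on $|x_i-x_j|$ can attain the lower bound under switching, since our example uses the orientation of the links. The third is whether $\log^3m$ can be reduced to $\log^2m$ in Theorem \ref{t:opt}.

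\appendix

\section{Proofs of Lemmas \ref{l:diss}--\ref{l:block}}

\noindent\textit{Lemma \ref{l:diss}.} By convexity, $(Py)_i^2\le\sum_jW_{ij}((1-\eta)y_i+\eta y_j)^2$. The last square equals $(1-\eta)y_i^2+\eta y_j^2-\eta(1-\eta)(y_i-y_j)^2$. Sum over $i$ and use double stochasticity. \qed

\medskip\noindent\textit{Lemma \ref{l:log}.} For $y_i>0$ and $j\ne i$, put
$$r_{ij}=(1-y_j^2/y_i^2)^+,\qquad R_{ij}=P_{ij}(1-r_{ij}),$$
and let $R_{ii}$ complete the row sum to one. The matrix $R$ is stochastic on $\{y>0\}$. The weights $y_i^2$ are stationary for $R$, because $y_i^2R_{ij}=P_{ij}\min(y_i^2,y_j^2)$ is symmetric. Jensen's inequality gives
$$\log(Pv)_i\ge\sum_jR_{ij}\log v_j-H_i,\qquad H_i=\sum_jR_{ij}\log\frac{R_{ij}}{P_{ij}} .$$
By stationarity, the sum in the lemma is at most $\sum_iy_i^2H_i$. From $\log z\le z-1$ and the Cauchy--Schwarz inequality,
$$H_i\le\sum_{j\ne i}P_{ij}r_{ij}^2+\frac1{P_{ii}}\Big(\sum_{j\ne i}P_{ij}r_{ij}\Big)^2\le\frac1{P_{ii}}\sum_{j\ne i}P_{ij}r_{ij}^2 .$$
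Now use $y_ir_{ij}\le2(y_i-y_j)^+$, $P_{ij}\le\eta$ and $P_{ii}\ge1-\eta$. \qed

\medskip\noindent\textit{Lemma \ref{l:block}.} If $m<\ell$, take one block. Otherwise, root a spanning tree. While at least $\ell$ vertices remain, remove a minimal subtree of descendants with at least $\ell$ vertices. It has at most $\Delta\ell$ vertices. Join the remainder, if any, to an adjacent block. Identity (\ref{block}) is summation by parts on each tree, since $b-\bar b$ sums to zero on each block. \qed

\section{Proof of Theorem \ref{t:up}}

Put $u_t=x_t-\bar d\mathbf 1$. Then $u_{t+1}=P_tu_t$ and $|u_{i,t}|\le1$. In this appendix, $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to the probability measure on $\Omega\times\cV$ that averages over the randomness and over a uniformly chosen agent. Every $P_t$ is a contraction in each of these norms. Let $\bar Q(y)=\E Q(y)/m$, and set
$$c_0=\frac{a(1-\eta)^2}{2000},\qquad\gamma=\frac{c_0\log q}q,\qquad p=\frac q{q-1},\qquad N_t=\max(\|u_t^+\|_q,\|u_t^-\|_q).$$
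Throughout, $q\ge q_0$, where $q_0$ is large in terms of $a$ and $\eta$. In particular, $\gamma\le1/8$. The sequence $N_t\le1$ is nonincreasing. To prove (\ref{mom}), it suffices to show that $N_t\le2t^{-\gamma}$ for all $t\ge1$.

Suppose that $t+1$ is the first time at which this fails. Then $(t+1)^\gamma>2$, and hence $t\ge2^{q/\log q}\ge q$. After a change of sign, we may assume that $N_{t+1}=\|u_{t+1}^+\|_q$. Put $M=\|u_t^+\|_q\ge N_{t+1}>2(t+1)^{-\gamma}$. For $0\le s\le t$, the choice of $t$ gives
\begin{equation}\label{rec}
M\le N_s\le\Big(\frac{t+1}{\max(s,1)}\Big)^\gamma N_{t+1}\le\Big(\frac{t+1}{\max(s,1)}\Big)^\gamma M .
\end{equation}
Define
$$y=(u_t^+/M)^{q/2},\qquad g=(u_t^+/M)^{q-1}.$$
Then $g^p=y^2$, $\|y\|_2=\|g\|_p=1$ and $\langle g,u_t\rangle=M$. Let $\pi$ be the probability measure on $\Omega\times\cV$ with density $y^2$.

\medskip\noindent\textit{Step 1.} By convexity, $(u_{t+1}^+/M)^{q/2}\le P_ty$. The vector $y$ is $\cF_t$-measurable. So Lemma \ref{l:diss}, Assumption \ref{a:net}, and (\ref{rec}) with $s=t$ give
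\begin{equation}\label{smooth}
2a\eta(1-\eta)\bar Q(y)\le1-\Big(\frac{N_{t+1}}M\Big)^q\le1-\Big(\frac t{t+1}\Big)^{q\gamma}\le\frac{c_0\log q}t .
\end{equation}
Let $h$ be obtained from $g$ by applying any $k$ of the matrices $P_s$. Then $\|h\|_p\le1$. Apply Lemma \ref{l:log} to each factor, for each realization and always with the same $y$. By (\ref{smooth}) and the choice of $c_0$,
\begin{equation}\label{logest}
\int\log\frac gh\,d\pi\le\frac{4\eta k}{1-\eta}\bar Q(y)\le10^{-3}\,\frac kt\log q .
\end{equation}
The integral is well defined, because $h\ge(1-\eta)^kg$ and $\int(h/g)\,d\pi=\langle g^{p-1},h\rangle\le1$.

\medskip\noindent\textit{Step 2.} Let $r=\lceil t/q\rceil$ and $h=P_r\cdots P_{t-1}g$. By symmetry, $\langle h,u_r\rangle=M$. From (\ref{logest}) and $\int(h/g)\,d\pi\le1$, we get $\int(\log(g/h))^+d\pi\le1+10^{-3}\log q$. Markov's inequality gives
$$\pi\{h<q^{-1/4}g\}\le\frac4{\log q}+0.004\le0.005 .$$
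Put $w=u_r^+/N_r$. Then $\|w\|_q\le1$, and $\langle h,w\rangle\ge M/N_r\ge(2q)^{-\gamma}$ by (\ref{rec}). The function
$$Y=h^p/p+w^q/q-hw$$
is nonnegative by Young's inequality, and its mean is at most $\gamma\log(2q)$. On the set where $h\ge q^{-1/4}g$ and $w\le\frac12h^{p-1}$, we have $Y\ge\frac14h^p\ge\frac14q^{-1/2}g^p$. This set therefore has $\pi$-measure at most $4\sqrt q\,\gamma\log(2q)\le0.005$.

Hence, outside a set $A$ with $\pi(A)\le0.01$,
$$w>\tfrac12h^{p-1}\ge\tfrac12q^{-(p-1)/4}g^{p-1}\ge\tfrac13g^{p-1}.$$
H\"older's inequality on $A$ now yields
\begin{equation}\label{corr}
\langle g,u_r\rangle\ge\tfrac13(0.99)N_r-\pi(A)^{1/p}\|u_r^-\|_q\ge(0.33-0.1)N_r\ge M/5 .
\end{equation}

\medskip\noindent\textit{Step 3.} Let $1\le s\le r$ and $s'=\lfloor s/2\rfloor$, and now take $h=P_{s'}\cdots P_{s-1}g$. From $\log z\le z-1$ and $\|h^{p/2}\|_2\le1$,
$$\|y-h^{p/2}\|_2^2\le2-2\langle y,h^{p/2}\rangle\le p\int\log\frac gh\,d\pi .$$
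Together with (\ref{logest}), this gives
$$\|g-h\|_p^p\le\|g^p-h^p\|_1\le2\|y-h^{p/2}\|_2\le\big((s/t)\log q\big)^{1/2}\le1 .$$
Thus $\|g-h\|_p\le((s/t)\log q)^{1/4}$. By (\ref{rec}), $\|u_{s'}\|_q\le2N_{s'}\le2(6t/s)^{1/8}M$. Therefore
$$|\langle g,u_s-u_{s'}\rangle|=|\langle h-g,u_{s'}\rangle|\le CM(\log q)^{1/4}(s/t)^{1/8}.$$
Sum this over $s=r,\lfloor r/2\rfloor,\dots,1$. Since $r/t\le2/q$, the sum is at most $CM(\log q)^{1/4}q^{-1/8}\le M/10$. By (\ref{corr}),
$$\langle g,u_0\rangle\ge M/10 .$$

\medskip\noindent\textit{Step 4.} Apply Lemma \ref{l:block} with $b=u_0$ and $\ell=\lceil t^{1/3}\rceil$. We have $|F_{ij}|\le C\ell$. Lemma \ref{l:conc}(i), applied to the block means and the overall mean of $d$, gives $\|\bar b\|_q\le C\sqrt{q/\ell}$. (If there is one block, then $\bar b=0$.) Since $g=y^{2/p}$ with $1\le2/p\le2$,
$$|g_i-g_j|\le2(1+y_i+y_j)|y_i-y_j| .$$
So (\ref{block}), the Cauchy--Schwarz inequality and (\ref{smooth}) give
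$$M/10\le C\sqrt{q/\ell}+C\ell\,\bar Q(y)^{1/2}\le C\sqrt q\;t^{-1/6}.$$
But $M\ge t^{-1/8}$, so $t^{1/24}\le C\sqrt q$. For large $q_0$, this contradicts $t\ge2^{q/\log q}$. This proves (\ref{mom}).

\medskip
Finally, let $D=\log m/\log t\ge1$ and $q=\max(q_0,e^{2D/c_0})\le e^{CD}$. Then
$$\err_t\le\big(m\,3^qt^{-c_0\log q}\big)^{1/q}\le3t^{-D/q}\le3t^{-\exp(-CD)},$$
which is (\ref{up}). \qed

\section{Proof of Theorem \ref{t:low}}

Put $D=\log m/\log T$. By the choice of $c$ and $T_0$, we may assume that $D\ge10$ and that both $D$ and $T$ exceed any given constant.

\medskip\noindent\textit{Step 1: The tree.} Let $J=\lfloor\log_2(m/5)\rfloor\ge\log m$ and $y_j=e^{(J-j)/D}$. For $0\le j\le J$, generation $j$ consists of $2^j$ paths with $\lceil y_j\rceil$ vertices each. The first path starts at the root. For $j<J$, the last vertex of each path has two children, which start paths of generation $j+1$.

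Let $n_k$ be the number of vertices at depth $k$, for $0\le k\le L$. Let $B_k=n_0+\dots+n_k$ and $B_{-1}=0$. For $0\le k<L$, define
$$(\cA v)_k=\frac{B_{k+1}}{B_k}(v_{k+1}-v_k)+\frac{n_{k+1}B_{k-1}}{n_kB_k}(v_{k-1}-v_k).$$
The two coefficients are nonnegative, and their sum is $1+n_{k+1}/n_k\le3$. Also define
$$S_k=\sum_{i\le k}\frac{B_i^2}{n_{i+1}},\qquad\delta_k=\frac{n_{k+1}S_k}{B_kB_{k+1}},\qquad h_k=D+\sum_{i=k}^{L-1}\delta_i .$$
Then $h_k$ is decreasing, $h_L=D$, and
\begin{equation}\label{Ah}
(\cA h)_k=-\frac{n_{k+1}}{B_k^2}(S_k-S_{k-1})=-1 .
\end{equation}

Let depth $k$ belong to generation $j$. The sequences $2^jy_j$ and $2^jy_j^3$ grow geometrically, with ratio at least $2e^{-0.3}>1.4$. Summing over generations gives $B_k\le5\cdot2^jy_j$ and $S_k\le C2^jy_j^3$. In particular, the tree has at most $m$ vertices.

For $j\ge1$, generation $j-1$ alone gives $B_k\ge c2^jy_j$ and $S_k\ge c2^jy_j^3$. So $\delta_k\asymp y_j$ for $j\ge1$. For $j=0$, we have $\delta_k\le2(k+1)\le4y_0$. Each generation $i$ has $\lceil y_i\rceil$ depths, and $D+\sum_{j<i<J}y_i^2\asymp Dy_j^2$. Hence $h_k\asymp Dy_j^2$. We conclude that
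\begin{equation}\label{geom}
|h_{k\pm1}-h_k|\le C\sqrt{h_k/D},\qquad\frac{n_{k+1}}{B_k}\ge c\sqrt{D/h_k},\qquad h_0\ge cDT^2\ge4D+T,
\end{equation}
whenever the indices are in range.

\medskip\noindent\textit{Step 2: The mean bias.} Let $w=\eta\psi(0)/2$ in case (a), and $w=\eta/6$ in case (b). In both cases, $w\le1/6$. Put
$$\theta_t=4D+w(t-1),\qquad z_{k,t}=h_k/\theta_t-1\qquad(t\ge1).$$
Let $s_{k,t}=1$ if $z_{k,t+1}\ge0$, and $s_{k,t}=-1$ otherwise. In case (a), let each link between depths $k$ and $k+1$ work at time $t$ with probability $\frac12(1+\sigma s_{k,t})$.

Let $v_k(t)$ be the average of $\E[x_{i,t}-\bar d]$ over the vertices of depth at most $k$. Then $v(0)=0$ and $v_L(t)=0$. The sum of these states changes only through the $n_{k+1}$ links between depths $k$ and $k+1$. We have $r\psi(r)\ge r\psi(0)$ in case (a), and $r+\sigma|r|\ge(1\pm\sigma)r$ in case (b). So each such link contributes at least $w(1+\sigma s_{k,t})\E r$ in expectation.

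All vertices at a given depth have the same number of children. The average of $\E r$ over these links is therefore the difference of the mean biases at depths $k+1$ and $k$, namely
$$\frac{B_{k+1}v_{k+1}-B_kv_k}{n_{k+1}}-\frac{B_kv_k-B_{k-1}v_{k-1}}{n_k}=\frac{B_k}{n_{k+1}}(\cA v)_k .$$
Thus
\begin{equation}\label{super}
v_k(t+1)\ge v_k(t)+w(1+\sigma s_{k,t})(\cA v(t))_k\qquad(k<L).
\end{equation}
The right side is a convex combination of entries of $v(t)$, so $v(t)\ge0$ for all $t$.

At $t=0$, the difference $r$ equals each of $\pm1$ with probability $\frac14$, and is $0$ otherwise. Each link then contributes at least $\eta(\psi(1)-\psi(-1))/16$ in case (a), and $\eta\sigma/12$ in case (b). By (\ref{geom}),
\begin{equation}\label{start}
v_k(1)\ge c\sqrt{D/h_k}\qquad(k<L).
\end{equation}

\medskip\noindent\textit{Step 3: A traveling lower bound.} Let $\lambda=c_1D$, where $c_1$ is a small constant fixed below. Put
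$$\Gamma=\cosh(\lambda\sigma/2),\qquad\nu=\frac{\lambda\sigma}{4(\Gamma-1)} .$$
For large $D$, we have $\Gamma\ge4$ and $\nu\le e^{-cD}$. We claim that there is a constant $c_2>0$ such that
\begin{equation}\label{sub}
v_k(t)\ge c_2\,t^{-\nu}\Big(1-\frac{\cosh(\lambda z_{k,t})}\Gamma\Big)\qquad(0\le k\le L,\ t\ge1).
\end{equation}
Since $v\ge0$, only indices with $|z_{k,t}|<\sigma/2$ need to be checked. These have $k<L$. At $t=1$, they have $h_k\le5D$, so (\ref{sub}) follows from (\ref{start}).

Assume (\ref{sub}) at time $t$. Let $z=z_{k,t+1}$ with $|z|<\sigma/2$, and let $s=s_{k,t}$. Write the right side of (\ref{super}) as $\E v_{k'}(t)$, with a random $k'\in\{k-1,k,k+1\}$. Then $\Pr(k'\ne k)\le5w$. Put $z'=z_{k',t}$. Since $h_k=(1+z)(\theta_t+w)$,
$$z'-z=\frac{h_{k'}-h_k+w(1+z)}{\theta_t}.$$
From (\ref{Ah}), (\ref{geom}), $h_k\le3\theta_t$ and $\theta_t\ge4D$, we obtain
$$s\,\E[z'-z]=\frac w{\theta_t}(|z|-\sigma)\le-\frac{\sigma w}{2\theta_t},\qquad|z'-z|\le\frac CD,\qquad\E(z'-z)^2\le\frac{Cw}{D\theta_t}.$$
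Choose $c_1$ so small that $\lambda|z'-z|\le1$, and that $Cc_1\le\sigma/4$ in the next display. Taylor's formula and $|\sinh|\ge\cosh-1$ give
\begin{align*}
\E\cosh(\lambda z')-\cosh(\lambda z)&\le\frac{\lambda w}{\theta_t}\Big(-\frac\sigma2|\sinh(\lambda z)|+Cc_1\cosh(\lambda z)\Big)\\
&\le\frac{\lambda\sigma w}{4\theta_t}\big(2-\cosh(\lambda z)\big)\le\frac{\nu w}{\theta_t}\big(\Gamma-\cosh(\lambda z)\big).
\end{align*}
The last step uses $2-\xi\le(\Gamma-\xi)/(\Gamma-1)$ for $\xi\ge1$. Hence
$$v_k(t+1)\ge c_2t^{-\nu}\Big(1-\frac{\nu w}{\theta_t}\Big)\Big(1-\frac{\cosh(\lambda z)}\Gamma\Big).$$
Since $\theta_t\ge w(t+1)$, we have $1-\nu w/\theta_t\ge1-\nu/(t+1)\ge(t/(t+1))^\nu$. This proves (\ref{sub}).

Finally, $h_0\ge\theta_T>h_L$. Let $k$ be the last depth with $h_k\ge\theta_T$. By (\ref{geom}), $0\le z_{k,T}\le C/D$, so $\cosh(\lambda z_{k,T})\le2$ for small $c_1$. Then $\err_T\ge v_k(T)\ge\frac12c_2T^{-\nu}$, which gives (\ref{low}). \qed

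\section{Proof of Proposition \ref{p:alone}}

\noindent\textit{(i)} Let $y$ be a row of $P_{N-1}\cdots P_0$ minus $\mathbf 1/m$. Build $y$ by applying the independent factors $P_{N-1}^\top,\dots,P_0^\top$ one at a time. At every stage, $\sum_iy_i=0$ and $\sum_i|y_i|\le2$.

Put $V=\|y\|^2$ and $M=\max_i|y_i|\ge V/2$, and suppose that $V>0$. At most $4/M$ vertices have $|y_i|>M/2$. So $y$ changes by at least $M/2$ along a path of at most $4/M$ edges, and $Q(y)\ge M^3/16\ge cV^3$.

For the next factor, $\sum_{i,j}W_{ij}(y_i-y_j)^2$ is at most $2Q(y)$ and has conditional mean at least $2aQ(y)$. It is therefore at least $aQ(y)$ with conditional probability at least $a/2$. By Lemma \ref{l:diss}, $V$ never increases, and on this event $V^{-2}$ increases by at least $c$. Comparison with a binomial variable gives
\begin{equation}\label{nash}
\Pr\big(\|y\|^2>CN^{-1/2}\big)\le e^{-cN}.
\end{equation}
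The error of the corresponding agent is $\sum_jy_j(d_j-\mu)$, and $y$ is independent of $d$. Lemma \ref{l:conc}(i) and a union bound give
$$\err_N\le\eps/2+m\big(e^{-cN}+2e^{-c\eps^2\sqrt N}\big),$$
which proves (i).

\medskip\noindent\textit{(ii)} Let $u_t=x_t-\mu\mathbf 1$, and let $P=(1-\eta)I+\eta W$, where $W$ has the weights $\psi_{ij}(0)$.

\textit{Step 1.} We show that $e^{\pm\lambda u_{t+1}}\le Pe^{\pm\lambda u_t}$ for a constant $\lambda\ge1$. Fix $i$. Let $U$ and $\omega$ be the maximum and the oscillation of $u_t$ over $i$ and its neighbors. On this set, the entries of row $i$ of $P$ and of $P_t$ are at least $c$. With the Lipschitz condition, this gives
$$u_{i,t+1}\le(Pu_t)_i+C\omega^2,\qquad u_{i,t+1}\le U-c\omega .$$
The function $H(\lambda)=\lambda^{-1}\log(Pe^{\lambda u_t})_i$ is nondecreasing in $\lambda$. It satisfies
$$H(\lambda)\ge(Pu_t)_i+c\lambda\omega^2\quad\text{if }\lambda\omega\le1,\qquad H(\lambda)\ge U-C/\lambda .$$
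Take a small constant $\omega_0$ and then a large constant $\lambda\ge1/\omega_0$. For $\omega\le\omega_0$, the first pair of bounds gives $u_{i,t+1}\le H(1/\omega_0)\le H(\lambda)$. For $\omega>\omega_0$, the second pair gives $u_{i,t+1}\le H(\lambda)$. The same argument applies to $-u$.

Let $p$ be row $i$ of $P^N$. Iterating the inequality, we get
$$|u_{i,N+s}|\le CZ_i,\qquad Z_i=\sum_jp_j|u_{j,s}| .$$

\textit{Step 2.} Write $P=(1-\sqrt\eta)I+\sqrt\eta P'$, where $P'=(1-\sqrt\eta)I+\sqrt\eta W$. For a probability vector $v$, put $|\nabla v|=\sum_{\{j,k\}\in\cE}|v_j-v_k|$. The Shannon entropy of $P'v$ exceeds that of $v$ by the relative entropy of $(P'_{jk}v_k)_{j,k}$ with respect to $(P'_{jk}(P'v)_j)_{j,k}$. By Pinsker's inequality, this gain is at least $c|\nabla v|^2$. The total gain along the powers of $P'$ is at most $\log m$. The matrix $P^N$ is a binomial mixture of these powers, with weights at most $C/\sqrt N$. Hence
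$$|\nabla p|^2\le C\log m/\sqrt N .$$
Also, $\|p\|^2\le1/m+C/\sqrt N$ by (\ref{nash}), since $P$ is deterministic.

\textit{Step 3.} Let $m\ge s^2$, and let $S$ be a connected set with $b(S)$ boundary edges. Run the same rule on the subgraph induced by $S$. After $s$ steps, it agrees with the true dynamics except at no more than $C^sb(S)$ vertices. Theorem \ref{t:up} on this subgraph gives
$$\sum_{j\in S}\E|u_{j,s}|\le3s^{-c}|S|+\sqrt{|S|}+C^sb(S)\le Cs^{-c}|S|+C^sb(S).$$
Here we used $\sqrt{|S|}\le|S|/s+s\,b(S)$, which also holds for $S=\cV$. Apply this to the components of $\{p>z\}$ and integrate over $z>0$. We get
$$\E Z_i\le Cs^{-c}+C^s|\nabla p| .$$
Changing $d_k$ alters $Z_i$ by at most $R_k$, the $p$-mass within distance $s$ of $k$. These bounds satisfy $\sum_kR_k^2\le C^s\|p\|^2$.

Now fix $s$ large in terms of $\eps$, and take $N=\lceil C_\eps\log^2m\rceil$. Lemma \ref{l:conc}(ii), a union bound over $i$, and $\E|\bar d-\mu|\le m^{-1/2}$ give $\err_{N+s}\le\eps$ for all $m\ge m_0(\eps)$. For smaller $m$, (\ref{mom}) gives $\tau_\eps\le C_\eps$. \qed

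\section{Proof of Proposition \ref{p:dir}}

Let $\ell_0$ be a large integer depending on $\eta$, and let $N=2^J\ell_0$. At $t=0$, give each vertical link the weight $\frac15$. Give the link between $(i,j)$ and $(i+1,j)$ the symmetric weight
$$\tfrac15+\tfrac1{20}\sin\big(\pi(2i+1)/\ell_0\big)\big(x_{(i+1,j)}-x_{(i,j)}\big).$$
Then
$$\E[x_{(i,j),1}-\bar d]=A\cos(2\pi i/\ell_0),\qquad A=\tfrac\eta{20}\sin(\pi/\ell_0).$$
All later weights are deterministic, so this mean evolves linearly. We measure vectors in the normalized $\ell^1$ norm, in which each $P_t$ is a contraction.

Write $\chi_k(z)=\exp(2\pi\sqrt{-1}\,\langle k,z\rangle)$. Let $2\ell$ divide $N$. Let $|k_1|,|\kappa|\in\{1/\ell,1/(2\ell)\}$, and let $|k_2|\le1/\ell$ with $Nk_2$ an integer. For $n=\lceil10\ell/\eta\rceil$ steps, use vertical and diagonal weights $\frac15$, and horizontal weights
$$W_{(i,j),(i\pm1,j)}=\frac15\pm\frac{\theta(j)}{10},\qquad\theta(j)=\frac{5\{\kappa j\}}{\eta nk_1}\in[-1,1].$$
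Here $\{\cdot\}$ is the fractional part. This matrix is doubly stochastic.

Let $(I_s,J_s)$ be the Markov chain with transition matrix $P$, started uniformly and lifted to $\mathbb Z^2$. Then $J_s$ is a lazy simple random walk, and
$$k_1(I_n-I_0)=\frac1n\sum_{s<n}\{\kappa J_s\}+k_1M_n,$$
where $M_n$ is a martingale with $\E M_n^2\le n$. For uniform $j$ and any integer $h$, we have $\E|\{\kappa(j+h)\}-\{\kappa j\}|\le2|\kappa h|$. Therefore
$$\E\big|k_1(I_n-I_0)+k_2(J_n-J_0)-\{\kappa J_0\}\big|\le C\sqrt n/\ell\le C\ell^{-1/2}.$$
It follows that $P^n\chi_{(k_1,k_2)}$ is within $C\ell^{-1/2}$ of $\chi_{(k_1,k_2+\kappa)}$.

Use this twice, the second time with the coordinates exchanged. The frequency moves as
$$(1/\ell,0)\to(1/\ell,1/(2\ell))\to(0,1/(2\ell)),$$
so the wavelength doubles. Repeat for $\ell=\ell_0,2\ell_0,\dots,N/2$, exchanging the coordinates each time. The total error is at most $C\ell_0^{-1/2}\le1/8$.

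After that, take $\theta=0$. The mode of wavelength $N$ has eigenvalue at least $1-C/N^2$, so it keeps half of its amplitude for $cN^2$ steps. The real part of the mode has norm at least $\frac12$. Thus $\err_t\ge A(\frac14-\frac18)$ at some time $t\ge cN^2$. By monotonicity, this also holds at all earlier times. \qed

\section{Proof of Theorem \ref{t:opt}}

Put $u_{i,t}=x_{i,t}-s^*$ and $b_i=\nabla f_i(s^*)$. Let
$$\lambda=4\Lambda/\eps,\qquad\ell=\lceil C_1\Lambda/\eps^2\rceil,$$
where $C_1\ge1$ is a constant fixed below.

\medskip\noindent\textit{Step 1: The data.} Strong convexity gives $\|s^*-s^\circ\|\le\|\sum_i\nabla f_i(s^\circ)\|/(m\rho)\le R/\rho$. Hence $\|b_i\|$ and $\|u_{i,0}\|$ are at most $C$. The map $s\mapsto s-\beta\nabla f_i(s)$ is a contraction with factor $\max(|1-\beta\rho|,|1-\beta K|)<1$ \cite{RB}. By induction in (\ref{alg}), $\|u_{i,t}\|\le C$ for all $i$ and $t$.

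Take the blocks of Lemma \ref{l:block}. Apply Lemma \ref{l:conc}(i) to the sums of $\nabla f_i(s^\circ)$ over $\cV$, over the blocks, and over the sets $S_{ij}$. There are at most $m+1$ such sets. With probability at least $1-\delta/2$, each such set $S$ satisfies $\|\sum_{i\in S}\nabla f_i(s^\circ)\|\le C\sqrt{|S|\Lambda}$. Then $\|b_i-\nabla f_i(s^\circ)\|\le C\sqrt{\Lambda/m}$, so the same bound holds for $\sum_{i\in S}b_i$. Since $\sum_ib_i=0$, we get in both cases of Lemma \ref{l:block}
\begin{equation}\label{good}
\|\bar b_i\|\le C\sqrt{\Lambda/\ell},\qquad\|F_{ij}\|\le C\sqrt{\ell\Lambda}.
\end{equation}
This event is $\cF_0$-measurable. We work on it from now on.

\medskip\noindent\textit{Step 2: A potential.} The function $\phi(y)=\cosh(\lambda\|y\|)$ is convex, with $\|\nabla\phi\|\le\lambda\phi$ and $\nabla^2\phi\preceq\lambda^2\phi I$. Hence
\begin{equation}\label{taylor}
\phi(y+v)\le\phi(y)+\langle\nabla\phi(y),v\rangle+\tfrac32\lambda^2\phi(y)\|v\|^2\qquad\text{if }\lambda\|v\|\le1 .
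\end{equation}
Let $B(y,z)=\phi(y)-\phi(z)-\langle\nabla\phi(z),y-z\rangle\ge0$. Put $S=\phi(y)+\phi(z)$ and $v=(\nabla\phi(z)-\nabla\phi(y))/(3\lambda^2S)$. Using (\ref{taylor}) in the inequality $B(y+v,z)\ge0$ gives
$$B(y,z)\ge\frac{\|\nabla\phi(y)-\nabla\phi(z)\|^2}{6\lambda^2S}.$$
Fix a time, and write $\phi_i=\phi(u_i)$ and $g_i=\nabla\phi(u_i)$. Let $\xi\in(0,1)$ and $z=(1-\xi)u_i+\xi u_j$. Then $\phi(z)\le\max(\phi_i,\phi_j)$, and so
\begin{equation}\label{gap}
(1-\xi)\phi_i+\xi\phi_j-\phi(z)=(1-\xi)B(u_i,z)+\xi B(u_j,z)\ge\frac{\xi(1-\xi)\|g_i-g_j\|^2}{12\lambda^2(\phi_i+\phi_j)} .
\end{equation}

\medskip\noindent\textit{Step 3: One iteration.} Consider a time $k\in[t_1,t)$ and let $\alpha=\alpha_k$. Put $\vartheta=(1-\eta)/2$ and $\xi=2(1-\alpha)\eta/(1+\eta)$. Since $\alpha\le\frac12$, the number $\xi$ is bounded away from $0$ and $1$. Iteration (\ref{alg}) can be written as the convex combination
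$$u_{i,k+1}=\vartheta\Big(u_i-\frac{\alpha\beta}\vartheta\nabla f_i(x_i)\Big)+(1-\vartheta)\sum_jW_{ij,k}\big((1-\xi)u_i+\xi u_j\big).$$
Let $\Psi_k=\frac1m\sum_i\phi(u_{i,k})$. Apply (\ref{taylor}) to the first part, which is allowed because $\lambda\alpha$ is small. Apply (\ref{gap}) and Assumption \ref{a:net} to the second part. This gives
$$m\E[\Psi_{k+1}\mid\cF_k]\le m\Psi_k(1+C\alpha^2\lambda^2)-\alpha\beta\sum_i\langle g_i,\nabla f_i(x_i)\rangle-c\sum_{\{i,j\}\in\cE}\frac{\|g_i-g_j\|^2}{\lambda^2(\phi_i+\phi_j)} .$$
By strong convexity and $r\tanh r\ge\log\cosh r$,
$$\langle g_i,\nabla f_i(x_i)-b_i\rangle\ge\rho\lambda\|u_i\|\sinh(\lambda\|u_i\|)\ge\rho\,\phi_i\log\phi_i .$$
By (\ref{block}) and (\ref{good}),
$$\Big|\sum_i\langle g_i,b_i\rangle\Big|\le C\lambda\sqrt{\Lambda/\ell}\;m\Psi_k+C\sqrt{\ell\Lambda}\sum_{\{i,j\}\in\cE}\|g_i-g_j\| .$$
On each edge, complete the square in $\|g_i-g_j\|$. The two edge sums then contribute at most $C\alpha^2\lambda^2\ell\Lambda\,m\Psi_k$ in total.

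Put $\bar\Psi_k=\E[\Psi_k\mid\cF_0]$ and $z_k=\lambda^{-1}\log\bar\Psi_k\in[0,C]$. Jensen's inequality for $r\log r$, followed by $\log(1+r)\le r$, yields
$$z_{k+1}\le(1-\beta\rho\alpha_k)z_k+C\alpha_k\Big(\sqrt{\Lambda/\ell}+\alpha_k\lambda\ell\Lambda\Big).$$
Choose $C_1$ large, and then choose the constant $c$ of the theorem small. The last term is then at most $\beta\rho\alpha_k\eps/4$. By the hypothesis on the step sizes,
$$z_t\le\frac\eps4+C\exp\Big(-\beta\rho\sum_{k=t_1}^{t-1}\alpha_k\Big)\le\frac\eps2 .$$
If $\max_i\|u_{i,t}\|>\eps$, then $\Psi_t\ge e^{\lambda\eps}/(2m)$. By Markov's inequality, the conditional probability of this event is at most $2me^{-\lambda\eps/2}=2\delta^2/m\le\delta/2$. Adding the probability $\delta/2$ excluded in Step 1 completes the proof. \qed

\end{document}
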